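# Barrier Synthesis for the Quadrotor with Bounded Thrust and Unbounded Torque: A Sharp Six-Barrier Bound and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical methods give sufficient conditions for constructing control barrier functions (CBFs) for underactuated vehicles. We determine how far any such method can go for the quadrotor on $SE(3)$ with bounded thrust, unbounded torque, and position constraints. Consider a compact set of states that can each be brought safely to rest with thrust to spare, none with a half-turn attitude. In every environment, this set is covered by the compact safe sets of six smooth, time-invariant CBFs. The number six cannot be lowered. Whether one such CBF suffices is undecidable, even for polyhedral obstacles and a convex polytope of initial states. It remains undecidable when two CBFs are known to suffice and the answer is unchanged by perturbations of a size given with the input.

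## I. Introduction

A quadrotor can push along only one body axis, and only so hard. When it moves quickly among obstacles, its safety depends on committing early to a way around them. *Control barrier functions (CBFs)* [1] turn such commitments into certified feedback laws, provided a CBF can be found.

The leading constructions are *hierarchical*: a certificate for a reduced-order model is combined with a certificate of tracking [2], [3]. De Sa and Ames [4] recently made this constructive for quadrotor-like systems. Their *shape maps*, which abstract the architecture of [5], convert a virtual force into a configuration that can exert it. They ask when a CBF can be synthesized in this way, and give sufficient conditions in the absence of input bounds.

Much less is known when thrust is limited and the initial states to be certified are prescribed. One CBF may then be too few, since a continuous controller cannot separate the states that must pass left of a pole from those that must pass right. Topological necessary conditions are known for a given safe set [6], [7], and there are methods for combining or switching among given CBFs [8]–[10]. To our knowledge, two basic questions have remained open. How many CBFs are needed? Can one tell when a single CBF is enough?

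We answer both for the quadrotor with bounded thrust and unbounded torque, where constraints act on the center of mass and safe sets are compact. Our contributions are the following.

1. **Six CBFs suffice** (Theorem 1). A compact set of states with no half-turn attitude is covered by six safe sets if and only if each of its states can be brought safely to rest with thrust to spare. The number of obstacles is irrelevant. For rational polyhedral environments and semialgebraic initial sets, the CBFs can be computed.
2. **Five do not** (Theorem 2), already for a single perforated wall.
3. **Whether one suffices is undecidable** (Theorem 3 and Corollary 1). For polyhedral data the problem is equivalent to the halting problem, and it stays undecidable under robustness margins. When one CBF suffices, there is no computable bound on its polynomial degree or on the sensitivity of a safe closed loop.

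Counting continuous rules by covering dimension is the idea behind Farber's topological complexity [11]. Applied directly, it gives seven families of open-loop plans for the virtual point mass. We remove one by time scaling [12], and obtain time-invariant CBFs by using yaw as a memory.

Stability of polynomial vector fields was recently shown to be undecidable [13], [14]. There the dynamics are the input, whereas here the vehicle is fixed. Robustness margins are known to make discrete-time synthesis decidable when controllers may be discontinuous [15]. Our result shows that they do not do so for a smooth CBF. The undecidability of topological extension problems (see [17]), and its use to obtain noncomputable geometric bounds [18], are established ideas. Our proof realizes Mihailova's subgroup [19] with static obstacles in $\mathbb R^3$.

Section II fixes the model and the tools. Section III develops the architecture and constructs the six CBFs. Section IV proves the two limits on synthesis, and Section V concludes.

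## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Smooth means $C^\infty$.

### A. The Quadrotor & Its Virtual Model

The quadrotor has state $X=(p,v,R,\omega)$ and dynamics
$$\dot p=v,\quad \dot v=fRe_3-ge_3,\quad \dot R=R\hat\omega,\quad J\dot\omega=J\omega\times\omega+\tau. \tag{1}$$
The inputs are the thrust per unit mass $f\in[0,\bar f]$ and the torque $\tau\in\mathbb R^3$. The parameters $\bar f>g>0$ and $J\succ0$ are fixed. They are rational whenever algorithms are discussed.

The position must remain in an open set $E\subseteq\mathbb R^3$. We call $E$ a *room* if its complement is a finite union of closed rational polyhedra.

The *virtual model* is the point mass $\ddot p=a$. We use two sets of accelerations:
$$U=\{a:|a+ge_3|<\bar f\},\qquad U_0=U\setminus\{-te_3:t\ge g\}.$$
The set $U_0$ is open, dense in $U$, and star-shaped about $0$. We choose the unit of length so that $[-3,3]^3\subset U_0$, and fix an integer $A\ge\bar f+g$. Every trajectory of (1) has $|\ddot p|\le A$.

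For a unit vector $b\ne-e_3$, let $\sigma(b)$ be the shortest rotation taking $e_3$ to $b$. This is the shape map of [4, Ex. 3]. The quaternion of $\sigma(b)\exp(\psi\hat e_3)$ has scalar part $\cos(\theta/2)\cos(\psi/2)$, where $\theta$ is the angle from $e_3$ to $b$. Hence the rotations other than half-turns (rotations by $\pi$) are exactly these products with $|\psi|<\pi$. On this open dense set,
$$\xi=\frac{(b_1,b_2)}{1+b_3}\in\mathbb R^2,\qquad \mu=\tan(\psi/2)\in\mathbb R$$
are global coordinates. The map $\xi\mapsto b(\xi)=Re_3$ is $2$-Lipschitz, and the torque can assign $(\ddot\xi,\ddot\mu)$ freely.

**Definition 1.** A set $K$ of states is *admissible* if it is compact and contains no half-turn attitude. We write $\bar K$ for its projection to $(p,v)$.

A pair $(p,v)$, and any state over it, is *recoverable* if some trajectory of the virtual model takes it to rest in finite time, stays in $E$, and has acceleration in a compact subset of $U$.

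Recoverability is an open condition. From a nearby pair, apply the same acceleration and then cancel the small remaining velocity.

### B. Control Barrier Functions

We use the definition of [4], with the thrust limit added.

**Definition 2.** A smooth function $h$ on an open set of states is a *CBF* with safe set $\mathcal C=\{h\ge0\}$ if, for some extended class-$\mathcal K_\infty$ function $\alpha$,
$$\sup_{f\in[0,\bar f],\ \tau\in\mathbb R^3}\dot h(X,f,\tau)>-\alpha(h(X))\qquad\forall X\in\mathcal C. \tag{2}$$
It is a *barrier in $E$* if $\mathcal C$ is compact and $p\in E$ on $\mathcal C$. The *barrier number* $\operatorname{bn}(K,E)$ is the least number of barriers in $E$ whose safe sets cover $K$, or $\infty$ if there is no finite cover.

A cover by $n$ barriers yields a controller with $n$ smooth modes, where the mode is selected once, at the initial time.

**Lemma 1.** *The safe set of a barrier in $E$ is forward invariant under a smooth feedback, and all of its states are recoverable.*

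*Proof.* Near each point of $\mathcal C$, a constant input with $0<f<\bar f$ satisfies $\dot h>-\alpha(h)$. The dynamics are affine in the input, so a partition of unity gives a smooth feedback with both properties near $\mathcal C$ (compare [7, Prop. 1]). Since $\dot h>0$ where $h=0$, the compact set $\mathcal C$ is invariant for all positive time.

Along a closed-loop trajectory, $\dot p$ is bounded and $\ddot p$ lies in a compact convex subset of $U$ containing $0$. Put $\theta(t)=t-\epsilon t^2/2$. The curve $p(\theta(t))$ has acceleration $\dot\theta^2\ddot p-\epsilon\dot p$ and stops at $t=1/\epsilon$. For small $\epsilon$, this proves recoverability. ∎

### C. Tools from Topology & Logic

We use three classical results.

- **Lebesgue's covering theorem** [21, Ch. IV]. If finitely many closed sets cover $[-1,1]^n$ and none meets two opposite faces, then some point lies in at least $n+1$ of them.
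- **Tarski's theorem** [22]. The truth of first-order sentences over the ordered field $\mathbb R$, with rational coefficients, is decidable.
- **Mihailova's theorem** [19], [20, Ch. IV], combined with the Novikov–Boone theorem. Let $F_2$ be the free group of rank two. There is a finitely generated subgroup $H\le F_2\times F_2$ to whose membership problem the halting problem reduces. We fix such an $H$.

A *polynomial barrier* is a polynomial in the entries of $X$ that, for some $r$, is negative on the states with $|X|=r$ and is a barrier on $\{|X|<r\}$.

**Lemma 2.** *Let $E$ be a room, and let $K$ be compact and semialgebraic over $\mathbb Q$. If $\operatorname{bn}(K,E)\le n$, then an exhaustive search finds $n$ rational polynomial barriers covering $K$. For given $d$, it is decidable whether one polynomial barrier of degree at most $d$ covers $K$.*

*Proof.* On a compact safe set, (2) holds for some $\alpha$ if and only if $\sup\dot h>0$ on $\{h=0\}$: take $\alpha$ linear with large slope. Being a polynomial barrier and covering $K$ are therefore first-order conditions on the coefficients and radii. By Tarski's theorem, it remains only to enlarge an arbitrary barrier $h$ to a rational polynomial one.

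Take a compact neighborhood $\mathcal N$ of $\mathcal C$ on which $h$ and the feedback of Lemma 1 are defined and $p\in E$. For small $\epsilon$, we have $h<-4\epsilon$ on $\partial\mathcal N$, and $\dot h>0$ on $\mathcal N\cap\{|h|\le4\epsilon\}$. Extend $h|_{\mathcal N}$ smoothly, with values below $-4\epsilon$ outside $\mathcal N$. Take a ball of integer radius containing $\mathcal N$ in its interior. Any rational polynomial sufficiently $C^1$-close to $h+2\epsilon$ on this ball is a polynomial barrier whose safe set contains $\mathcal C$. ∎

## III. Architectures & Hierarchical CBF Synthesis

We study the following form of the synthesis question of [4].

**Problem 1.** Let $E$ be open and $K$ admissible.

1. When is $\operatorname{bn}(K,E)$ finite, and how large can it then be?
2. Can one decide whether $\operatorname{bn}(K,E)=1$?

### A. Layered Architecture

Safe plans from different initial states may pass through the same $(p,v)$ with different accelerations. A virtual controller thus benefits from remembering which plan it is executing. We give it one scalar memory $\zeta$:
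$$\dot p=v,\qquad\dot v=k(p,v,\zeta),\qquad\dot\zeta=m(p,v,\zeta). \tag{3}$$

**Definition 3.** A smooth pair $(k,m)$ on $\mathbb R^7$ is a *braking controller* if there are $c,C,\delta_0>0$ such that
$$v\cdot k\le-c|v|^2,\qquad |k|+|m|\le C|v|\qquad\text{whenever }|v|\le\delta_0. \tag{4}$$
It *rescues* a point if the solution of (3) from that point stays in $O=\{p\in E,\ k\in U_0\}$ for all $t\ge0$ and converges to a point of $O$ with $v=0$.

Once $|v|\le\delta\le\delta_0$, the speed decays exponentially, $p$ moves by at most $\delta/c$, and $\zeta$ moves by at most $C\delta/c$. By continuous dependence, the rescued points therefore form an open set. For the same reason, solutions from a compact set of rescued points stay in a compact subset of $O$.

The quadrotor can implement (3) without any controller state. Yaw does not affect translation, so it can hold the memory.

**Proposition 1.** *Let $K$ be admissible and $\ell\in C^\infty(\mathbb R^6)$. Suppose a braking controller rescues $(p,v,\ell(p,v))$ for every $(p,v)\in\bar K$. Then one barrier in $E$ covers $K$.*

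*Proof.* **Step 1: the memory.** Let $K'$ be a compact neighborhood of the graph of $\ell|_{\bar K}$ that consists of rescued points. Define a function of the quadrotor's state by
$$\zeta=\ell(p,v)+(\mu+\dot\mu)/N,$$
with $N$ so large that $(p,v,\zeta)\in K'$ on $K$. Then, identically,
$$\dot\mu=-\mu+N(\zeta-\ell(p,v)). \tag{5}$$

**Step 2: a trapping set.** Choose a cutoff $\chi(p,\zeta)\in[0,1]$ with compact support in $E\times\mathbb R$, equal to $1$ along all solutions from $K'$. Choose $\phi\in C_c^\infty(E)$ equal to $1$ near the $p$-projection of $\operatorname{supp}\chi$, and a regular value $\phi_0\in(0,1)$. Replace $k$ and $m$ by
$$\chi k+(1-\chi)\big(-v+\epsilon\nabla\phi(p+v)\big)\quad\text{and}\quad\chi m-(1-\chi)\zeta.$$
Solutions from $K'$ are unchanged. Let $Y$ be the resulting vector field (3), (5) in the variable $\mathbf y=(p,v,\zeta,\mu)$, with flow $\varphi_t$. Set
$$\mathcal N=\{\phi(p+v)\ge\phi_0,\ \ |v|\le\delta,\ \ |\zeta|\le M_1,\ \ |\mu|\le M_2\}.$$

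Choose $\delta$ small, then $\epsilon$ small, then $M_1$ and $M_2$ large. Then $p\in E$ and $k\in U_0$ on the compact set $\mathcal N$, and $Y$ points strictly inward on each face:

- On the first face, $\chi=0$, so $\frac d{dt}\phi(p+v)=\epsilon|\nabla\phi|^2>0$.
- On the second, both blended feedbacks decrease $|v|$.
- On the third, $\dot\zeta=-\zeta$.
- On the fourth, $M_2>N|\zeta-\ell|$, and (5) applies.

Every solution starting over $K'$ converges to a point of $\operatorname{int}\mathcal N$.

**Step 3: a virtual barrier.** We use an integral construction familiar from converse Lyapunov theory; see [16] for converse barrier theorems. Let $\mathcal B$ be the open set of points whose orbits enter $\operatorname{int}\mathcal N$. Let $B$ be the union of $\mathcal N$ with the forward orbits of $\mathbf y(K)$. It is compact and forward invariant.

Take a compact neighborhood $B'$ of $B$ inside $\mathcal B\cap\{p\in E,\ k\in U_0\}$. Take a smooth $\varrho\ge0$ that vanishes on $B$ and is positive on $\partial B'$. On $\mathcal B$, define
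$$G(\mathbf y)=\int_0^\infty e^t\varrho(\varphi_t\mathbf y)\,dt.$$
The integrand vanishes after a locally bounded time, so $G$ is smooth. It satisfies $YG=-G-\varrho$, vanishes on $B$, and is at least some $2c_0>0$ on $\partial B'$. Thus $\tilde h=c_0-G$, defined on $\operatorname{int}B'$, has compact zero superlevel set and satisfies $Y\tilde h\ge c_0-\tilde h$.

**Step 4: tracking.** Apply the thrust $f=|k+ge_3|\in(0,\bar f)$, and define the reference $r(\mathbf y)$ by $fb(r)=k+ge_3$. Choose $\ddot\mu$ so that $\dot\zeta=m$. The true dynamics are then
$$\dot{\mathbf y}=Y(\mathbf y)+\big(0,\ f(b(\xi)-b(r)),\ 0,\ 0\big).$$
Let $e=\xi-r(\mathbf y)$. Since $\dot{\mathbf y}$ depends only on $(\mathbf y,\xi)$, the variables $(\mathbf y,e,\dot e)\in\operatorname{int}B'\times\mathbb R^4$ are coordinates on an open set of states.

For a gain $\Gamma\ge1$, choose $\ddot\xi$ so that $\ddot e=-\Gamma^2e-\Gamma\dot e$. The function
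$$W=|e|^2+e\cdot\dot e/\Gamma+|\dot e|^2/\Gamma^2$$
satisfies $\dot W=-\Gamma W$ and $|e|^2/2\le W\le2(|e|^2+|\dot e|^2)$. Fix $\lambda>0$ with $\lambda W<c_0$ on $K$ for all $\Gamma\ge1$. Following [2], [4], set
$$h=\tilde h-\lambda W.$$
Its safe set is compact, lies over $E$, and contains $K$. On this set, with $C_1$ independent of $\Gamma$,
$$\dot h\ge-h+c_0-C_1\sqrt W+(\Gamma-1)\lambda W.$$
The right side exceeds $-h$ once $4(\Gamma-1)\lambda c_0>C_1^2$. ∎

### B. Constructing Six Barriers

We now store plans in the memory. Indexing a plan by arc length allows it to serve all lower speeds as well.

**Lemma 3.** *Let $(p_0,v_0)$ be recoverable, with $v_0\ne0$. There are a smooth $\kappa:\mathbb R\to\mathbb R^3$ and $\epsilon>0$ with the following property. For every initial pair near $(p_0,v_0)$, the solution of*
$$\ddot\gamma=|\dot\gamma|^2\kappa(\zeta),\qquad\dot\zeta=|\dot\gamma|,\qquad\zeta(0)=0 \tag{6}$$
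*exists on $[0,1/\epsilon]$ and satisfies there*
$$\gamma\in E,\qquad\dot\gamma\ne0,\qquad s^2\ddot\gamma-\epsilon s\dot\gamma\in U_0\quad\forall s\in[0,1]. \tag{7}$$

*Proof.* Approximate a recovering acceleration in $L^1$ by a step function with values in $U_0$. Cancel the small remaining velocity over one more unit of time, and then remain at rest. The resulting trajectory stays in a compact subset of $E$.

The segments from $0$ to the values of this step function form a compact set $\mathcal V\subset U_0$. Choose $\epsilon$ with
$$\epsilon\,(\sup|v|+1)<\operatorname{dist}(\mathcal V,\mathbb R^3\setminus U_0).$$
On $[0,1/\epsilon]$, smooth the step function by multiplying it by cutoffs that vanish near its jumps. Its values stay in $\mathcal V$. Next add a small constant vector that avoids the curve $t\mapsto-v(t)/t$, a set of measure zero. The new velocity never vanishes.

If both changes are small, the resulting smooth curve $\gamma$ satisfies (7). Let $\kappa$ be $\ddot\gamma/|\dot\gamma|^2$ as a function of arc length, extended smoothly. Continuous dependence gives the claim. ∎

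Suppose $\gamma$ solves (6) from $(p,v)$, and let $0<s\le1$. Put $\theta(t)=s(1-e^{-\epsilon t})/\epsilon$. Then $\gamma(\theta(t))$ starts from $(p,sv)$ and solves
$$\dot v=|v|^2\kappa(\zeta)-\epsilon v,\qquad\dot\zeta=|v|. \tag{8}$$
By (7), it stays in $E$, has acceleration in $U_0$, and converges to rest in $E$. Plans therefore need to be selected only by position and heading, which form a five-dimensional space.

**Theorem 1.** *Let $E\subseteq\mathbb R^3$ be open and $K$ admissible. For the quadrotor (1), the following are equivalent:*

1. *Every state of $K$ is recoverable.*
2. *$\operatorname{bn}(K,E)<\infty$.*
3. *$\operatorname{bn}(K,E)\le6$.*

*If these hold, $E$ is a room, and $K$ is semialgebraic over $\mathbb Q$, then six polynomial barriers covering $K$ can be computed.*

*Proof.* By Lemmas 1 and 2, it suffices to show that item 1 implies item 3.

Let $\mathcal Y\subset\mathbb R^3\times\mathbb S^2$ be the compact set of pairs $(p,n)$ with $(p,sn)\in\bar K$ for some $s\ge0$. The largest such $s$, written $\bar s(p,n)$, is upper semicontinuous. At each point of $\mathcal Y$, choose a speed $s_*>\bar s(p,n)$ for which $(p,s_*n)$ is still recoverable, and apply Lemma 3. This gives a neighborhood on which $\bar s<s_*$ and on which the same $(\kappa,\epsilon)$ works at speed $s_*$.

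Take a fine triangulation of the five-manifold $\mathbb R^3\times\mathbb S^2$. To each simplex, assign the closed star of its barycenter in the second barycentric subdivision. These stars cover the manifold, and the stars of distinct simplices of equal dimension are disjoint. Thus $\mathcal Y$ is a finite union of compact pieces in six colors, where pieces of one color are disjoint and each piece lies in one of the chosen neighborhoods.

Fix a color, with pieces $\mathcal Y_i$ and data $(s_i,\kappa_i,\epsilon_i)$. Define the compact sets
$$\bar K_i=\{(p,sn)\in\bar K:(p,n)\in\mathcal Y_i,\ s\ge0\}.$$
The solutions of (6) from $(p,s_in)$, for $(p,n)\in\mathcal Y_i$, lie in a common compact set $B\subset E$. Their lengths are at most some $L$.

Choose disjoint intervals $[\zeta_i,\zeta_i+L]$, and set $\kappa(\zeta)=\kappa_i(\zeta-\zeta_i)$ and $\epsilon(\zeta)=\epsilon_i$ on them. Extend both smoothly, with $\kappa$ bounded and $\epsilon$ between positive constants. Put
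$$k=|v|^2\kappa(\zeta)-\epsilon(\zeta)v.$$
Condition (4) holds with constants that serve every $m$ with $|m|\le|v|$.

Choose $\delta\le\delta_0$ with $C\delta<1$ and $\delta/c<\operatorname{dist}(B,\mathbb R^3\setminus E)$. Let $m(v)$ be smooth, with $0\le m\le|v|$ and $m=|v|$ for $|v|\ge\delta$. The compact sets $\bar K_i\cap\{|v|\ge\delta\}$ are disjoint, so some smooth $\ell$ equals $\zeta_i$ on the $i$th set.

Start (3) at $(p,v,\ell(p,v))$ with $(p,v)\in\bar K_i$. Until its speed is at most $\delta$, the solution follows (8) for the $i$th plan and stays in $B$. This phase is finite, and possibly empty. Afterwards $|k|<1$, and the solution converges to rest within distance $\delta/c$ of $B$. The point is therefore rescued. Proposition 1 gives one barrier for each color. ∎

## IV. Obstacle Geometry & the Limits of Synthesis

In this section, $p=(x,q)$ with $q=(y,z)$, and distances are measured in the maximum norm.

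A *flight* is a curve in $\mathbb R^3$ with Lipschitz velocity and $|\ddot p|\le A$. A *continuous family* assigns a flight to each pair in a set of initial pairs $(p,v)$, with position jointly continuous in the pair and in time. By Lemma 1, every barrier provides such a family, once an initial attitude state is fixed. So does any time-varying or dynamic controller whose solutions depend continuously on the initial state.

### A. Fast Flights

**Lemma 4.** *Let a flight start with $\dot x=\nu>0$ and $\|\dot q\|\le\nu/4$, and let $d\le\nu^2/(8A)$. Within time $2d/\nu$ it advances by $d$ in $x$, along a graph $q(x)$ with*
$$\|q'\|\le1,\qquad\|q''\|\le8A/\nu^2.$$
*In a continuous family of such flights, $q(x)$ depends continuously on the initial pair.*

*Proof.* For $t\le\nu/(4A)$, we have $\dot x\ge3\nu/4$ and $\|\dot q\|\le\nu/2$. The bounds follow from $q'=\dot q/\dot x$ and $q''=(\ddot q\dot x-\dot q\ddot x)/\dot x^3$. The first crossing of each plane is transverse, which gives continuity. ∎

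### B. Six Barriers Are Needed

A vehicle close to a wall can change its arrival slope more easily than its arrival point. For a distant vehicle the reverse holds. This trade-off adds a fifth dimension to the four dimensions of the space of lines.

**Theorem 2.** *For the quadrotor (1), there are a room $E$ and an admissible set $K$, with $R=I$ and $\omega=0$ on $K$, such that $\operatorname{bn}(K,E)=6$.*

*Proof.* **The wall.** Let $\epsilon=1/(500A)$. Choose a finite $\epsilon$-net of $\partial[-1,1]^4$ consisting of rational points $(q_i,w_i)\in\mathbb R^2\times\mathbb R^2$ of that boundary, with the $q_i$ distinct. Choose a rational $0<t_0\le\epsilon/2$ with $\|q_i-q_j\|>4t_0$ for $i\ne j$.

The obstacle is the slab $0\le x\le t_0$, with the tunnels
$$\|q-\epsilon(q_i+xw_i)\|<\epsilon^2t_0$$
removed. The tunnels have disjoint closures.

**The initial states.** For $a,b\in[-1,1]^2$ and $s\in[-1,1]$, write $s^\pm=\max(\pm s,0)$ and set
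$$\bar q=(1-s^-/2)\,a,\qquad r_q=(1-s^-)(1-\|a\|)+\epsilon,$$
$$\bar w=(1-s^+/2)\,b,\qquad r_w=(1-s^+)(1-\|b\|)+\epsilon.$$
Put $d=r_q/r_w\ge t_0$ and $\nu=(d/(10\epsilon r_w))^{1/2}$. Let $K$ be the image of the cube $[-1,1]^5$ under
$$p=\big(-d,\ \epsilon(\bar q-d\bar w)\big),\qquad v=\nu\,(1,\epsilon\bar w),\qquad R=I,\qquad\omega=0.$$
Without acceleration, this state would follow the line $q=\epsilon(\bar q+x\bar w)$.

**Recoverability.** Some $i$ satisfies $\|q_i-\bar q\|\le r_q$ and $\|w_i-\bar w\|\le r_w$. Indeed, if $s\le0$, move $\bar w=b$ by $1-\|b\|$ to the boundary of its square and use the net. If $s\ge0$, move $\bar q=a$ instead.

Join the initial line to the axis of tunnel $i$ by the cubic on $[-d,0]$ that matches values and slopes. It satisfies
$$\|q''\|\le6\epsilon r_q/d^2+4\epsilon r_w/d=1/\nu^2.$$
Flying it with $\dot x=\nu$ requires $\|\ddot p\|\le1$. The vehicle can then brake along the axis. By Theorem 1, $\operatorname{bn}(K,E)\le6$.

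**The lower bound.** Since $2d\le\nu^2/(8A)$, Lemma 4 applies on $[-d,t_0]$. Every flight thus satisfies
$$\|q(0)-\epsilon\bar q\|\le40A\epsilon r_q,\qquad\|q'-\epsilon\bar w\|\le160A\epsilon r_w.$$
A flight in $E$ first crosses the slab through a single tunnel $i$. Then $q(0)$ is within $\epsilon^2$ of $\epsilon q_i$, and the mean slope on $[0,t_0]$ is within $2\epsilon^2$ of $\epsilon w_i$. Therefore
$$\|q_i-\bar q\|\le200A\,r_q,\qquad\|w_i-\bar w\|\le200A\,r_w.$$

Because $200A\epsilon<1/2$, no tunnel can be used from two opposite faces of the cube:

- On $a_j=\pm1$, we have $r_q=\epsilon$, so the $j$th entry of $q_i$ has sign $\pm$.
- On $b_j=\pm1$, the same holds for $w_i$.
- On $s=-1$ we get $\|q_i\|<1$, and on $s=1$ we get $\|w_i\|<1$. No point of the net satisfies both.

Suppose $n$ barriers cover $K$. Pull each safe set back to the cube, and split it according to the tunnel used by its feedback. By continuity, the parts are closed and disjoint. Together they form a finite closed cover in which no set meets opposite faces and each point lies in at most $n$ sets. Lebesgue's theorem gives $n\ge6$. ∎

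### C. Encoding a Subgroup in Slits

Theorem 2 uses a finite set of permitted lines. We now permit a graph of lines, chosen so that its fundamental group encodes $H$. Fix the constants
$$z_0=10^{-5},\qquad\nu_0=10^4A,\qquad D=9\nu_0^2,\qquad y_0=16A+1.$$

Identify a line $l(x)=(1-x)l(0)+xl(1)$ with $(l(0),l(1))\in\mathbb R^2\times\mathbb R^2$. Let
$$o_\pm=(\pm1,1),\qquad M=\mathbb R^2\setminus\{o_+,o_-\}.$$
Let $M_0$ be $[-2,2]^2$ with the open squares of radius $1/2$ about $o_\pm$ removed. The inclusion $M_0^2\subset M^2$ is a homotopy equivalence, and $\pi_1(M^2)=F_2\times F_2$.

Let $\mathcal L\subset M^2$ be the convex set of lines with $z(0)<1$ and $z(1)<1$. A path in $M^2$ with both ends in $\mathcal L$ has a *class* in $F_2\times F_2$, obtained by joining its ends to a base point within $\mathcal L$. Let $\Pi\subset\mathcal L$ be the plane of lines with $z\equiv0$, and let $l_\pm\in\Pi$ be the constant lines $(\pm1,0)$.

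Given $\eta\in F_2\times F_2$, draw in $\operatorname{int}M_0^2$ a rational polygonal loop at $l_-$ for each generator of $H$. Draw also a rational polygonal arc of class $\eta$ from $l_-$ to $l_+$. Call the union $\Delta$. By subdividing and perturbing the vertices other than $l_\pm$, we effectively arrange three generic conditions:

- The polygons are simple and meet one another only at $l_-$.
- $\Delta\cap\Pi=\{l_-,l_+\}$.
- For each edge, the two components $d(0),d(1)\in\mathbb R^2$ of its direction $d$ are linearly independent.

The classes of paths in $\Delta$ from $l_-$ to $l_+$ are then exactly the elements of $H\eta$.

If $\Delta$ has $n$ edges, choose $2n+2$ distinct rationals $x_j\in[D,D+1]$ at which no edge direction $d(x_j)$ is horizontal. This excludes at most $n$ values. Define the *slits*
$$\Sigma_j=\{l(x_j):l\in\Delta\}\cup\{(y,0):|y|\ge1\}.$$
Each is a union of $n$ segments and two rays.

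Let $\iota$ select one of these pieces for each $j$. Let $\Pi_\iota^\delta$ be the convex polyhedron of lines $l$ for which each $l(x_j)$ is within $\delta$ of the selected piece, and put $Z^\delta=\bigcup_\iota\Pi_\iota^\delta$. We write $\Pi_-^\delta$ and $\Pi_+^\delta$ when the left or the right ray is always selected.

**Lemma 5.** *One can compute a rational $\delta\in(0,1]$ such that $Z^\delta\subset M^2$, $\Pi_\pm^\delta\subset\mathcal L$, and every path in $Z^{\delta/2}$ from $\Pi_-^\delta$ to $\Pi_+^\delta$ has class in $H\eta$.*

*Proof.* We first show that $Z^0\subset\Delta\cup\Pi$. Let $l\in Z^0$. If two of the points $l(x_j)$ lie on rays, then $l\in\Pi$. Otherwise, three of them lie on segments that come from one edge $\{l_0+sd:0\le s\le1\}$. For these three indices,
$$l(x_j)-l_0(x_j)=s_j\,d(x_j),\qquad s_j\in[0,1].$$
Take nonzero $\alpha_j$ with $\sum\alpha_j=\sum\alpha_jx_j=0$. Then $\sum\alpha_jd(x_j)=0$ and $\sum\alpha_js_jd(x_j)=0$. The three vectors $d(x_j)$ span $\mathbb R^2$, so their linear relation is unique up to scale. Hence the $s_j$ are equal, and $l$ lies on the edge.

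Each $\Sigma_j$ meets $\{z=0\}$ in two rays and a finite set. Thus $\Pi_\pm^0$ are open and closed in $Z^0\cap\Pi$. It follows that $\Delta\cup\Pi_-^0\cup\Pi_+^0$ is a connected component of $Z^0$. Contracting the convex sets $\Pi_\pm^0$ to $l_\pm$ deforms this component onto $\Delta$. So every path in $Z^0$ from $\Pi_-^0$ to $\Pi_+^0$ has class in $H\eta$.

Now require of $\delta$ the two stated inclusions, and also that
$$\Pi_\iota^\delta\cap\Pi_{\iota'}^\delta\ne\emptyset\ \Longrightarrow\ \Pi_\iota^0\cap\Pi_{\iota'}^0\ne\emptyset.$$
These requirements say that finitely many systems of non-strict linear inequalities, infeasible at $\delta=0$, remain infeasible. The values of $\delta$ for which such a system is feasible form a projection of a polyhedron, hence a closed set. All small $\delta$ therefore work, and linear programming finds one.

Given a path as in the statement, cut it into $N$ subpaths, the $i$th lying in some $\Pi_{\iota_i}^\delta$. Put $\iota_0=-$ and $\iota_{N+1}=+$. For $0\le i\le N$, the $i$th cut point lies in $\Pi_{\iota_i}^\delta\cap\Pi_{\iota_{i+1}}^\delta$, so we can choose
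$$c_i\in\Pi_{\iota_i}^0\cap\Pi_{\iota_{i+1}}^0.$$
The polygon $c_0,\dots,c_N$ lies in $Z^0$. By convexity, the straight-line homotopy from the path to this polygon stays in $Z^\delta$, with its ends in $\mathcal L$. The two have the same class. ∎

### D. Undecidability of a Single Barrier

We place four point obstacles in front of the slits. No vehicle can stop before the points. Slow vehicles can stop before the slits, while the fastest must pass through them almost in a straight line.

**Setting 1.** Given $\eta$, construct the slits and $\delta$ as above, and set
$$V=\frac{32A(D+1)^2}{z_0\delta},\qquad\lambda=\frac{z_0}{2V},\qquad\rho=\frac{\lambda\delta}{100V}.$$

1. The obstacle set $\mathcal O$ consists of the four points $(0,\lambda o_\pm)$, $(1,\lambda o_\pm)$ and the screens $\{(x_j,q):\operatorname{dist}(q/\lambda,\Sigma_j)\ge\delta/4\}$. The room $E_r$ is the set of points at distance greater than $r$ from $\mathcal O$.
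2. With $x_0(\nu)=\nu_0-1-\nu$, the parallelogram $P\subset\mathbb R^6$ consists of the pairs
$$p=(x_0(\nu),y,-z_0),\quad v=(\nu,0,0),\qquad\nu_0\le\nu\le V,\quad|y|\le y_0.$$
The convex polytope $P_r$ is its closed $r$-neighborhood, and $K_r=P_r\times\{(I,0)\}$.

**Lemma 6.** *In Setting 1, if a continuous family of flights over $P$ avoids $\mathcal O$ for $0\le t\le4$, then $\eta\in H$.*

*Proof.* Apply Lemma 4 with $d=2\nu$. By time $4$, each flight has traced a graph over $[x_0(\nu),x_0(\nu)+2\nu]$, on which $q$ changes by at most $16A$. This interval contains $[0,1]$, so
$$F(\nu,y)=\big(q(0),q(1)\big)/\lambda$$
is a continuous map from the parameter rectangle to $M^2$. We examine its four edges.

On the edge $\nu=\nu_0$, the change in $q$ up to $x=1$ is at most $16A/\nu_0^2<z_0$. This edge maps into $\mathcal L$ and has trivial class.

On the edge $\nu=V$, the graph extends past $D+1$. On $[0,D+1]$, it differs from the line $\lambda F$ by at most $4A(D+1)^2/V^2=\lambda\delta/4$. Since the flight avoids the screens, $F(V,y)\in Z^{\delta/2}$.

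A flight with parameter $y=\pm y_0$ keeps $\pm y(x)\ge1$. The segments of $\lambda\Sigma_j$ lie within $\lambda(4D+6)<1/2$ of the origin, so this flight passes each screen near the corresponding ray. Hence $F(V,\pm y_0)\in\Pi_\pm^\delta$. By Lemma 5, the edge $\nu=V$ has class in $H\eta$.

The edges $y=\pm y_0$ map into the convex sets $\{\pm y(0)>1,\ \pm y(1)>1\}\subset M^2$, and their ends lie in $\mathcal L$. They too have trivial class.

The boundary of the rectangle is null-homotopic, so the edge $\nu=V$ has trivial class. Thus $1\in H\eta$. ∎

For the converse, the memory records the initial lateral position. The initial speed is recovered from the predicted stopping point.

**Lemma 7.** *In Setting 1, $\operatorname{bn}(K_{2\rho},E_{2\rho})\le2$. If $\eta\in H$, then $\operatorname{bn}(K_{2\rho},E_{2\rho})=1$.*

*Proof.* Suppose first that $\eta\in H$. Then the segment from $l_-$ to $l_+$ is homotopic in $M_0^2$, with fixed ends, to a path in $\Delta$.

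**Target lines.** For $\nu\in[\nu_0-1,V+1]$ and $|y|\le y_0+1$, define a continuous family of lines $L_{\nu,y}$:

- For $\nu\le2\nu_0$, let $L\equiv(y,-z_0)$.
- For $2\nu_0\le\nu\le3\nu_0$, raise this line to $L\equiv(y,0)$.
- For $3\nu_0\le\nu\le4\nu_0$, keep $L$ fixed where $|y|\ge\lambda$. Where $|y|\le\lambda$, perform the homotopy above, scaled by $\lambda$.
- For $\nu\ge4\nu_0$, keep the final family.

At $x=0$ and $x=1$, every target line is at least $\lambda/2$ from the point obstacles. For $\nu\ge4\nu_0$, we also have $L(x_j)\in\lambda\Sigma_j$. Replace the family by a smooth one, unchanged for $\nu\le3\nu_0/2$, with error at most $\rho$ on $|x|\le V$.

Take a smooth step $\beta\in[0,1]$, equal to $0$ below $-1/4$ and to $1$ above $-1/8$, with $|\beta'|,|\beta''|\le10^3$. Put
$$Q(x;\nu,y)=\beta(x/\nu)\big(L_{\nu,y}(x)-(y,-z_0)\big).$$
On $[-\nu/4,0]$, the second factor has norm at most $3z_0$ and slope at most $3z_0/\nu$. Hence $\|Q''\|\le0.09/\nu^2$ and $\|Q'\|\le1/2$ for all $x$.

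**The controller.** Let $\Phi(s)=\int_0^s\sqrt{1+t^2}\,dt$ and $S(\nu)=x_0(\nu)+\Phi(\nu)$. Then $S'\ge1$ on the range considered. Set $\ell=y$, $m=0$, and
$$k=-\frac v{\sqrt{1+v_x^2}}+v_x^2\,\big(0,\ Q''(x;\hat\nu,\zeta)\big),\qquad\hat\nu=S^{-1}\big(x+\Phi(v_x)\big).$$
Within $2\rho$ of the point of $P$ with speed $\nu$, we have $|\hat\nu-\nu|\le2\rho(V+3)<1/2$. Extend the coefficient $Q''$ to a bounded smooth function on $\mathbb R^7$, using a cutoff in $(\hat\nu,\zeta)$ that equals $1$ on all values arising from $P_{2\rho}$. This gives a braking controller.

Along a solution from $P_{2\rho}$, both $\hat\nu$ and $\zeta$ are constant. The speed $v_x$ decreases to $0$, the coordinate $x$ increases to $S(\hat\nu)$, and the path is a graph with $q''=Q''$.

We have $Q=Q'=0$ at the start. Indeed, either $\hat\nu\le3\nu_0/2$ and $Q\equiv0$, or the start lies before $-\hat\nu/4$. So $q$ is the initial line plus $Q$. It follows that $\|q'\|\le1$. Since $v_x\le2\hat\nu$, it also follows that $\|k\|\le2$, so $k\in U_0$.

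**Clearance.** On $[-1,D+2]$, the graph, continued past its stopping point if necessary, is within $6\rho V$ of the unsmoothed target $L_{\hat\nu,\zeta}$. It therefore has lateral clearance at least
$$\lambda\delta/4-6\rho V=0.19\,\lambda\delta$$
at the point obstacles. If $\hat\nu\ge4\nu_0$, it has the same clearance at the screens. If $\hat\nu\le4\nu_0$, it stops at $S(\hat\nu)<D-1$, before the screens.

As $\|q'\|\le1$, the distance from the path to $\mathcal O$ is at least half this clearance, which exceeds $2\rho$. Every initial point is thus rescued in $E_{2\rho}$, and Proposition 1 gives one barrier.

**Two barriers.** For arbitrary $\eta$, split $K_{2\rho}$ at $v_x=3\nu_0$. On the slower part use $L\equiv(y,-z_0)$; these solutions stop before the screens. On the faster part use $L\equiv(y,0)$ for $|y|\ge\lambda$, and the scaled arc of $\Delta$ from $l_-$ to $l_+$ for $|y|\le\lambda$. No homotopy is needed, and the same estimates give one barrier for each part. ∎

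**Theorem 3.** *For the quadrotor (1), the data of Setting 1 are computable from $\eta\in F_2\times F_2$. For every compact $K$ and open $E$ with*
$$K_0\subseteq K\subseteq K_{2\rho},\qquad E_{2\rho}\subseteq E\subseteq E_0,$$
*we have $\operatorname{bn}(K,E)=1$ if $\eta\in H$, and $\operatorname{bn}(K,E)=2$ otherwise.*

*Proof.* Lemma 7 gives the upper bounds. A single barrier covering $K$ gives a continuous family over $P$ that avoids $\mathcal O$, by Lemma 1. Lemma 6 then forces $\eta\in H$. ∎

**Corollary 1.** *Fix the quadrotor (1) with rational parameters. Consider the problem of deciding whether $\operatorname{bn}(K,E)=1$, given a room $E$ and a nonempty set $K=\bar K\times\{(I,0)\}$ with $\bar K$ a rational convex polytope.*

1. *The problem is equivalent to the halting problem.*
2. *It stays undecidable when two covering polynomial barriers are supplied, together with a $\rho>0$ such that growing or shrinking the obstacles and $\bar K$ by $\rho$ does not change the answer.*
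3. *On the instances with answer yes, no total computable function bounds the least degree of a covering polynomial barrier. Nor does one bound the best Lipschitz constant of a collision-free family of flights $\bar K\to C([0,4],\mathbb R^3)$.*

*Proof.* By Lemma 2, the yes-instances can be enumerated. Theorem 3, applied to $(K_\rho,E_\rho)$, reduces membership in $H$ to the problem. This proves item 1. Lemmas 2 and 7 compute the two barriers, so item 2 follows as well.

A computable degree bound would decide the problem by Lemma 2.

Suppose there were a computable Lipschitz bound $\Lambda$. If $\eta\in H$, some collision-free family would have constant at most $\Lambda+1$. Because $\|q'\|\le1$, the path $F(V,\cdot)$ of Lemma 6 would be $2(\Lambda+1)/\lambda$-Lipschitz. This gives a computable bound on the number $N$ of subpaths in the proof of Lemma 5.

There are finitely many chains $\iota_1,\dots,\iota_N$ within this bound. The class of the associated polygon depends only on the chain, by convexity, and can be computed in $F_2\times F_2$. One of these classes is trivial if and only if $\eta\in H$. This would decide membership in $H$, a contradiction. ∎

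Since the yes-instances can be enumerated, the no-instances cannot. Every sound, algorithmically checkable list of obstructions to a covering barrier must therefore miss some instances.

## V. Conclusion

For the quadrotor with bounded thrust and unbounded torque, six barriers certify any compact set of recoverable states with no half-turn attitude, and six are sometimes necessary. A hierarchy with one discrete choice above the shape map can therefore always be synthesized for such sets. Without that choice, the existence of a barrier is undecidable.

These are worst-case results. The synthesis algorithm is an exhaustive search, and the hard instances use very high speeds and very narrow openings. Natural next questions are the sharp bound with torque limits or with all attitudes allowed, and the decidability of $\operatorname{bn}(K,E)\le n$ for $2\le n\le5$.
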